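\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand\ex{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\one{\boldsymbol{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\ve{\varepsilon}
\newcommand\la{\lambda}
\newcommand\cS{\mathcal{S}}
\newcommand\cR{\mathcal{R}}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\law{\stackrel{(d)}{=}}
\newcommand\dsum{\sum_{\substack{i_1,\ldots,i_k\\ \mathrm{distinct}}}}

\title{Beyond the Gorin-Shkolnikov identity:\\ general $\beta$ and several excursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorin and Shkolnikov observed that the area of a Brownian excursion and half the integral of its squared local time differ by a Gaussian variable. This is the case $\beta=2$ of their formula for the one-point function of the Airy$_\beta$ point process. We prove that, for every $\beta>0$ and every $k$, the Laplace transform of the $k$-point correlation function is the partition function of $k$ Brownian excursions repelling each other through their local times. Behind this lies an identity that exchanges area and intersection local time. It follows that the Laplace transforms of the truncated correlation functions alternate in sign for every $\beta$. We also compute the Laplace transform of the Gorin-Shkolnikov functional for a reflected Brownian bridge with given local time at zero, whose law was asked for by Gaudreau Lamarre and Shkolnikov. It is a finite-dimensional integral when $\beta$ is even, and a convergent series built from these integrals for all other $\beta$.
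\end{abstract}

\section{Introduction}

Consider a normalized Brownian excursion $r=\{r_t\}_{0\le t\le1}$ and the density $l=\{l_x\}_{x\ge0}$ of its occupation measure, and write
\begin{align}\label{AB}
 A=\int_0^1r_t\,dt,\qquad B=\frac12\int_0^\infty(l_x)^2dx,\qquad H(x)=\int_0^xl_y\,dy.
\end{align}
Gorin and Shkolnikov \cite[Corollary~2.15]{gs} discovered that $A-B$ has the law $N(0,1/12)$. Hariya \cite{har} derived this from Jeulin's identity \cite{jeu}, according to which $t\mapsto\frac12l_{H^{-1}(t)}$ is again a normalized excursion.

The variable $A-B$ belongs to the family $X_\beta=A-(2/\beta)B$, $\beta>0$. Let $\eta_1>\eta_2>\cdots$ be the Airy$_\beta$ point process. Thus the $-\eta_i$ are the eigenvalues of $-d^2/dx^2+x+(2/\sqrt\beta)W'$ on $(0,\infty)$ with the Dirichlet condition, where $W'$ is a white noise \cite{rrv}. By \cite[Proposition~2.14]{gs},
\begin{align}\label{gsf}
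 \ex\Big[\sum_ie^{T\eta_i/2}\Big]=\sqrt{\frac2{\pi T^3}}\,\ex\Big[\exp\Big(-\frac{T^{3/2}}2X_\beta\Big)\Big],\qquad T>0.
\end{align}
So the Gaussian identity concerns one correlation function at one value of $\beta$. This paper treats the other correlation functions and the other values of $\beta$.

Given $T=(T_1,\ldots,T_k)\in(0,\infty)^k$, take independent Brownian excursions $r^1,\ldots,r^k$ of durations $T_1,\ldots,T_k$, with local times $l^1,\ldots,l^k$. For $a,b\in\R$ put
\begin{align*}
 F_{a,b}(T)=\prod_{j=1}^k\frac1{\sqrt{2\pi T_j^3}}\;
 \ex\bigg[\exp\bigg\{a\sum_{j=1}^k\int_0^{T_j}r^j_t\,dt+\frac b2\int_0^\infty\Big(\sum_{j=1}^kl^j_x\Big)^2dx\bigg\}\bigg].
\end{align*}
For $b<0$ this is the partition function of $k$ repelling polymers of Edwards type in a linear potential. The Laplace transform of the $k$-point correlation function of Airy$_\beta$ is
\begin{align*}
 C_\beta(T)=\ex\bigg[\dsum e^{(T_1\eta_{i_1}+\cdots+T_k\eta_{i_k})/2}\bigg].
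\end{align*}

\begin{thm}\label{tcor}
For all $\beta>0$, $k\ge1$ and $T\in(0,\infty)^k$,
\begin{align*}
 C_\beta(T)=2^kF_{1/\beta,\,-1/2}(T).
\end{align*}
\end{thm}

Averaging the Feynman-Kac formula over the noise produces an attraction of strength $1/\beta$; indeed, \eqref{gsf} reads $C_\beta=2F_{-1/2,\,1/\beta}$ for $k=1$. In Theorem~\ref{tcor} the two parameters have changed places. The interaction is repulsive and does not depend on $\beta$, and it accounts exactly for the requirement that the indices be distinct. As a consequence, the Laplace transform of the $k$th truncated correlation function has the sign $(-1)^{k-1}$ for every $\beta$ (Proposition~\ref{psign}).

The exchange of parameters can be stated for Brownian excursions alone. For a partition $\pi$ of $\{1,\ldots,k\}$, let $|\pi|$ be its number of blocks, and let $T_\pi=(\sum_{j\in I}T_j)_{I\in\pi}$.

\begin{thm}\label{tex}
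For all $a,b\in\R$, $k\ge1$ and $T\in(0,\infty)^k$,
\begin{align*}
 \sum_\pi(-b)^{k-|\pi|}F_{a,b}(T_\pi)=\sum_\pi(-a)^{k-|\pi|}F_{b,a}(T_\pi).
\end{align*}
\end{thm}

For $k=1$ this says that $(A,B)\law(B,A)$. For $b=0$ it extends the classical identity $A\law B$ \cite{csy} to $k$ excursions (Proposition~\ref{pstack}).

We turn to the law of $X_\beta$. For $\rho\ge0$, let $\pr_\rho$ be the law of a reflected Brownian bridge $r$ on $[0,1]$ conditioned on $l_0=2\rho$, and keep the notation \eqref{AB}. The case $\rho=0$ is the normalized excursion. Gaudreau Lamarre and Shkolnikov \cite[Theorem~1.11]{gls} showed that
\begin{align}\label{glsf}
 B-A\ \text{ has the law }N(\rho/2,1/12)\text{ under }\pr_\rho,
\end{align}
and asked for the law of $X_\beta$ under $\pr_\rho$ for all $\beta>0$ \cite[Open Problem~1.14]{gls}.

For an integer $m\ge1$, let $V=\{x\in\R^m:\sum_jx_j=0\}$ and $\one=(1,\ldots,1)$. Let $e_1,\ldots,e_m$ be the elementary symmetric polynomials in $m$ variables, and set
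\begin{align*}
 \av{x^n}=\frac1m\sum_{j=1}^mx_j^n,\quad
 \omega(x)=\prod_{i<j}|x_i-x_j|^{2/m},\quad
 \kappa_m=\int_V\frac{e^{-\av{x^2}/2}}{(m-1)!}\,\omega(x)\,dx.
\end{align*}
For $s>0$ and $\rho\ge0$ we define
\begin{align}\label{phi}
\begin{split}
 \phi_m(s,\rho)=\frac{e^{s^2/24+\rho s/2}}{\kappa_m}\int_V
 &\exp\Big\{-\frac{s^2+2\rho s}4\av{x^2}-\frac{s^2}8\av{x^2}^2-\frac{\ii s^2}6\av{x^3}\Big\}\\
 &\times\sum_{k=1}^m\frac{(\rho s)^{k-1}}{(k-1)!}\,\frac{e_k(\one+\ii x)}{e_m(\one+\ii x)^2}\;\omega(x)\,dx.
\end{split}
\end{align}
When $m=1$ the space $V$ is a point, and $\phi_1(s,\rho)=e^{s^2/24+\rho s/2}$.

\begin{thm}\label{tlaw}
Let $\rho\ge0$ and $s>0$. For every integer $m\ge1$,
\begin{align}\label{even}
 \ex_\rho\big[e^{s(B-mA)}\big]=\phi_m(s,\rho).
\end{align}
For every $\theta\in\R$,
\begin{align}\label{newton}
 \ex_\rho\big[e^{s(B-\theta A)}\big]=\sum_{n=0}^\infty\binom{\theta-1}n\sum_{j=0}^n(-1)^{n-j}\binom nj\phi_{j+1}(s,\rho),
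\end{align}
where the series in $n$ converges absolutely.
\end{thm}

Since $B-\theta A=-\theta X_{2\theta}$ for $\theta>0$, this answers the question of \cite{gls} at the level of Laplace transforms, and it determines the joint law of $(A,B)$. For general $\beta$ the answer is a series, and we do not obtain a closed form. At $\beta=4$, and for the excursion also at $\beta=1$, the law is elementary (Proposition~\ref{pfour}).

We comment on earlier work. At $\beta=2$ the correlation functions are determinants, and their Laplace transforms were computed by Okounkov \cite{ok}. For general $\beta$, the Feynman-Kac formula of \cite{gs} gives the joint moments of the sums $\sum_ie^{T\eta_i/2}$, from which $C_\beta$ follows only as an alternating sum. Other expansions of these moments in Brownian functionals appear in \cite{gxz}, which also covers several times, and in \cite{xu} for $\beta\ge1$. Further Gaussian identities in the line of \cite{har} are given in \cite{cl,tang}.

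Theorems~\ref{tcor} and \ref{tex} combine two known facts. One is the description of the spectral measure of a $\beta$-ensemble \cite{de}, which was used at the edge by Gorin and Sodin \cite{gso}. The other is the duality $\beta\leftrightarrow4/\beta$ for moments \cite{de2,frw}. For Theorem~\ref{tlaw} we start, as \cite{har,gls} do, from Jeulin's identity and the stochastic differential equation of the Bessel bridge. For even $\beta$, a $\beta$-fold integral for the Airy$_\beta$ density is due to Desrosiers and Forrester \cite{df}; through \eqref{gsf} it gives another expression for the case $\rho=0$ of \eqref{even}. The weight behind \eqref{phi} is of the supersymmetric type known from ratios of characteristic polynomials \cite{dl}; see \cite{bh} for related differential equations at the edge.

\section{Proof of Theorems~\ref{tcor} and \ref{tex}}

We first prove exact versions of both theorems for plane forests, and then pass to the Brownian limit. Two consequences are drawn at the end of the section.

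For a tuple $n=(n_1,\ldots,n_k)$ of nonnegative integers, write $|n|=\sum_jn_j$. An $n$-forest is a list of $k$ rooted plane trees with $n_1,\ldots,n_k$ edges. Let $Z_j$ be its number of vertices at height $j$, so that $Z_0=k$. We define a polynomial in three variables $a,b,c$ by
\begin{align*}
 P_{a,b}(n)=\sum_{n\text{-forests}}\ \prod_{j\ge0}\ \prod_{i=0}^{Z_j-1}\big(c+\lfloor j/2\rfloor a+ib\big).
\end{align*}

\begin{prop}\label{pfor}
\textup{(i)} The polynomial $\sum_\pi(-b)^{k-|\pi|}P_{a,b}(n_\pi)$ is symmetric in $a$ and $b$.

\textup{(ii)} Let $a<0<b$, $\theta=-a/b$ and $c=-Na$, where $N\ge1$ is an integer. Let $(\la_1,\ldots,\la_N)\in(0,\infty)^N$ have density proportional to
\begin{align}\label{lag}
 \prod_{i<j}|\la_i-\la_j|^{2\theta}\prod_i\la_i^{\theta-1}e^{-\la_i/b}.
\end{align}
Then
\begin{align*}
 Q(n):=(-a)^k\,\ex\bigg[\dsum\la_{i_1}^{n_1}\cdots\la_{i_k}^{n_k}\bigg]=P_{b,a}(n).
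\end{align*}
\end{prop}

\begin{proof}
For a power series $f(x)=\sum_{p\ge1}f_px^p/p!$ with $f_1=1$, and a symmetric function $G$ of finite tuples, put
\begin{align*}
 (\cS_fG)(n)=\sum_\pi\Big(\prod_{I\in\pi}f_{|I|}\Big)G(n_\pi).
\end{align*}
Induction on $k$ shows that $\cS_f$ is injective, and Fa\`a di Bruno's formula gives $\cS_f\cS_g=\cS_{g\circ f}$. With $g_b(x)=(1-e^{-bx})/b$, the polynomial in (i) is $\cS_{g_b}P_{a,b}$. We begin with parameters as in (ii).

Let $\gamma_0,\ldots,\gamma_{2N-1}$ be independent gamma variables of scale $b$, where $\gamma_j$ has shape $\theta(N-\lfloor j/2\rfloor)$. Then
\begin{align*}
 \ex[\gamma_j^p]=\prod_{i=0}^{p-1}\big(c+\lfloor j/2\rfloor a+ib\big).
\end{align*}
Let $D$ be the $N\times N$ lower bidiagonal matrix with $D_{ii}=\sqrt{\gamma_{2i-1}}$ and $D_{i+1,i}=\sqrt{\gamma_{2i}}$, and let $L=DD^{\mathsf T}$. By \cite[Theorem~3.4]{de}, the eigenvalues of $L$ have the law \eqref{lag}. Moreover, the squared first coordinates of its unit eigenvectors form an independent Dirichlet vector with all parameters $\theta$. Hence, simultaneously for all $p\ge0$,
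\begin{align}\label{spec}
 \gamma_0(L^p)_{11}=\sum_{i=1}^Nw_i\la_i^p,
\end{align}
where the $w_i$ are independent gamma variables of shape $\theta$ and scale $b$, independent of $\la$.

Expand $(L^p)_{11}$ over Dyck paths of length $2p$, and view each path as the contour of a tree. The left-hand side of \eqref{spec} becomes the sum of $\prod_j\gamma_j^{Z_j}$ over the plane trees with $p$ edges and height less than $2N$. Forests that reach height $2N$ do not contribute to $P_{a,b}$, because $c+Na=0$. Therefore
\begin{align*}
 P_{a,b}(n)=\ex\Big[\prod_{j=1}^k\sum_{i=1}^Nw_i\la_i^{n_j}\Big].
\end{align*}
We sort the terms according to which indices coincide, and use $\ex[w_i^p]=-a\prod_{j=1}^{p-1}(jb-a)$. This gives
\begin{align*}
 P_{a,b}=\cS_fQ,\qquad f(x)=\frac{1-(1-bx)^{a/b}}a.
\end{align*}
Put $y_p=-a\sum_i\la_i^p$ and $M(n)=\ex[y_{n_1}\cdots y_{n_k}]$. The same sorting gives $M=\cS_{g_a}Q$. Since $f\circ g_b=g_a$, we arrive at
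\begin{align}\label{three}
 \cS_{g_b}P_{a,b}=\cS_{g_a}Q=M.
\end{align}

Next we integrate by parts in \eqref{lag} along the vector field $\sum_i\la_i^{p+1}\partial_{\la_i}$, $p\ge0$, with the test function $y_{n_1}\cdots y_{n_k}$. There are no boundary terms, since $\theta>0$. Using
\begin{align*}
 \sum_{i\ne j}\frac{\la_i^{p+1}-\la_j^{p+1}}{\la_i-\la_j}=\sum_{q=0}^p\sum_{i,j}\la_i^q\la_j^{p-q}-(p+1)\sum_i\la_i^p,
\end{align*}
we obtain the loop equation
\begin{align*}
 M(p+1,n)={}&\sum_{q=0}^pM(q,p-q,n)+(a+b)\,p\,M(p,n)\\
 &-ab\sum_{j=1}^kn_jM(n_1,\ldots,n_j+p,\ldots,n_k),
\end{align*}
in which $n$ may be empty. It lowers the total degree by one, and $y_0=c$. Hence each $M(n)$ is given by a fixed polynomial in $a+b$, $ab$ and $c$.

By \eqref{three}, this polynomial agrees with $\cS_{g_b}P_{a,b}(n)$ for an open set of pairs $(a,b)$ and, for each such pair, infinitely many $c$. The two polynomials are therefore identical, which proves (i). By (i) and \eqref{three} we have $\cS_{g_a}P_{b,a}=\cS_{g_a}Q$, and (ii) follows by injectivity.
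\end{proof}

From now on we take $c=1$.

\begin{lem}\label{llim}
Let $h\downarrow0$ and $\ve=4h^3$, and suppose that $2h^2n_j\to T_j>0$ for each $j$. Then, for all $a,b\in\R$,
\begin{align*}
 4^{-|n|}\ve^{-k}P_{\ve a,\ve b}(n)\longrightarrow F_{a,b}(T)<\infty.
\end{align*}
\end{lem}

\begin{proof}
The number of plane trees with $n_j$ edges is asymptotic to
\begin{align*}
 \frac{4^{n_j}}{\sqrt{\pi n_j^3}}\sim\frac{4^{n_j}\ve}{\sqrt{2\pi T_j^3}}.
\end{align*}
It thus suffices to find the limit of $\ex[\prod_v(1+x_v)]$ for a uniform $n$-forest, where $x_v=\ve(\lfloor j/2\rfloor a+ib)$ if $v$ is the $(i+1)$th vertex at height $j$.

We use two facts about a uniform plane tree with $p$ edges. Its rescaled profile $x\mapsto\sqrt{2/p}\,Z_{\lfloor x\sqrt{2p}\rfloor}$ converges in law, locally uniformly, to the local time of a normalized excursion \cite{dg}. Its height and width, divided by $\sqrt p$, have sub-Gaussian tails uniformly in $p$ \cite{adj}.

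For our forest it follows that $2hZ_{\lfloor x/h\rfloor}$ converges in law to $\ell_x:=\sum_jl^j_x$. It also follows that every exponential moment of $S:=h\,(\text{height}+\max_jZ_j)$ is bounded as $h\downarrow0$. Consequently
\begin{align*}
 \sum_vx_v=4h^3\sum_j\Big\{a\lfloor j/2\rfloor Z_j+b\binom{Z_j}2\Big\}
 \longrightarrow a\int_0^\infty x\ell_x\,dx+\frac b2\int_0^\infty(\ell_x)^2dx
\end{align*}
in law. The limit is the exponent in the definition of $F_{a,b}$. There are $O(h^{-2})$ vertices, and $|x_v|\le Ch^2S$. Hence $\sum_vx_v^2\to0$ in probability, while $|\prod_v(1+x_v)|\le e^{CS}$ gives uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tex}]
Apply Proposition~\ref{pfor}(i) to $(\ve a,\ve b)$, multiply by $4^{-|n|}\ve^{-k}$, and use Lemma~\ref{llim} in each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tcor}]
Let $h=(2N)^{-1/3}$, so that $\ve=2/N$. We use Proposition~\ref{pfor}(ii) with $(a,b)=(-\ve/2,\ve/\beta)$, for which $c=1$ and $\theta=\beta/2$. Let $\mu_1>\mu_2>\cdots$ be the numbers $\la_i/4$ in decreasing order. By Lemma~\ref{llim}, whenever $2h^2n_j\to T_j>0$,
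\begin{align}\label{conv}
 \ex\bigg[\dsum\mu_{i_1}^{n_1}\cdots\mu_{i_k}^{n_k}\bigg]\longrightarrow2^kF_{1/\beta,\,-1/2}(T).
\end{align}
In particular, all moments of $Y_p=\sum_i\mu_i^p$ stay bounded when $h^2p$ has a positive limit.

The soft edge limit of the Laguerre ensemble \cite[Theorem~1.4]{rrv} states that $((\mu_i-1)/h^2)_{i\le K}$ converges in law to $(\eta_i)_{i\le K}$ for each $K$. So the part of the sum in \eqref{conv} with all indices at most $K$ converges in law to the corresponding part of the sum defining $C_\beta(T)$. It is bounded in $L^2$, so its expectation converges too.

To control the remaining terms, choose the $n_j$ even. For even $p$,
\begin{align*}
 \sum_{i>K}\mu_i^p\le\mu_K^{p/2}\,Y_{p/2}\le\frac{(Y_{p/2})^2}K.
\end{align*}
These terms therefore contribute $O(1/K)$ to \eqref{conv}, uniformly in $N$. Letting $K\to\infty$ and using monotone convergence finishes the proof.
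\end{proof}

The Laplace transforms $U_\beta$ of the truncated correlation functions are defined by $C_\beta(T)=\sum_\pi\prod_{I\in\pi}U_\beta((T_j)_{j\in I})$.

\begin{prop}\label{psign}
For all $k\ge1$ and $T\in(0,\infty)^k$, the function $(-1)^{k-1}U_\beta(T)$ is given by an everywhere convergent power series in $1/\beta$ with positive coefficients. In particular, it is positive and strictly decreasing in $\beta$. Moreover, $C_\beta(T,T')\le C_\beta(T)C_\beta(T')$ for any two tuples $T,T'$.
\end{prop}

\begin{proof}
Put $f_{ij}=\exp(-\frac12\int_0^\infty l^i_xl^j_x\,dx)-1$, which lies in $(-1,0)$ almost surely. By Theorem~\ref{tcor},
\begin{align*}
 C_\beta(T)&=\ex\Big[\prod_j\zeta_j\prod_{i<j}(1+f_{ij})\Big],\\
 \zeta_j&=\sqrt{\frac2{\pi T_j^3}}\exp\Big\{\frac1\beta\int_0^{T_j}r^j_t\,dt-\frac14\int_0^\infty(l^j_x)^2dx\Big\}.
\end{align*}
The last assertion follows from $1+f_{ij}\le1$. Expand the product over graphs on $\{1,\ldots,k\}$ and split each graph into its components. By independence,
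\begin{align*}
 U_\beta(T)=\ex\Big[\prod_j\zeta_j\sum_{\mathcal G\text{ connected}}\ \prod_{ij\in\mathcal G}f_{ij}\Big].
\end{align*}
Penrose's identity \cite{pen} writes the inner sum as a sum over spanning trees $\mathcal T$ of $\prod_{ij\in\mathcal T}f_{ij}$ times a product of factors $1+f_{ij}$. Each term has the sign $(-1)^{k-1}$ and is free of $\beta$. It remains to expand $\prod_j\zeta_j$ in powers of $1/\beta$.
\end{proof}

\begin{prop}\label{pstack}
Let $T_1=\cdots=T_k=1$. Let $w^1,\ldots,w^k$ be independent standard Brownian bridges, let $w^0=0$, and put $d^j=w^j-w^{j-1}$. Then
\begin{align}\label{stack}
 \frac12\int_0^\infty\Big(\sum_{j=1}^kl^j_x\Big)^2dx\law\sum_{j=1}^k(k-j+1)\Big(\int_0^1d^j_t\,dt-\min_{0\le t\le1}d^j_t\Big).
\end{align}
\end{prop}

The right-hand side is the sum of the areas under $k$ bridges piled on the horizontal axis, each resting on the one below.

\begin{proof}
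Fix $s>0$. Let $\nu_1>\nu_2>\cdots$ be the eigenvalues of $\frac12d^2/dx^2-sx$ on $(0,\infty)$ with the Dirichlet condition. The classical Laplace transform of the excursion area (see \cite[Section~2]{gs}) gives $F_{-s,0}(T)=\prod_j(s\sum_ie^{T_j\nu_i})$ for every $T$. Theorem~\ref{tex} says that $F_{-s,0}=\cS_{g_{-s}}F_{0,-s}$. Sorting by coinciding indices and using injectivity, we get
\begin{align*}
 F_{0,-s}(T)=s^k\dsum e^{T_1\nu_{i_1}+\cdots+T_k\nu_{i_k}}.
\end{align*}
By the Karlin-McGregor formula \cite{km} for Brownian motion killed at rate $sx$ and at the origin, $\sum_{i_1<\cdots<i_k}e^{\nu_{i_1}+\cdots+\nu_{i_k}}$ equals
\begin{align*}
 (2\pi)^{-k/2}\int_{\R^k}\ex\Big[e^{-s\sum_j\int_0^1(x_j+w^j_t)dt};\ 0<x_1+w^1<\cdots<x_k+w^k\Big]dx.
\end{align*}
With $x_0=0$, the constraint says that the gaps $y_j=x_j-x_{j-1}+\min d^j$ are positive. The sum in the exponent is the right-hand side of \eqref{stack} plus $\sum_j(k-j+1)y_j$. Integration over the gaps gives the factor $1/(k!\,s^k)$. Thus the two sides of \eqref{stack} have the same Laplace transform.
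\end{proof}

\section{Proof of Theorem~\ref{tlaw}}

Here we show that $\phi_m$ solves the Feynman-Kac equation that Jeulin's identity attaches to $B-mA$, and we identify its initial value.

By Pitman's extension of Jeulin's identity \cite[Corollary~16(iii)]{pit}, the process $R_t=\frac12l_{H^{-1}(t)}$ is, under $\pr_\rho$, a $3$-dimensional Bessel bridge from $\rho$ to $0$. It satisfies
\begin{align}\label{sde}
 dR_t=dW_t+\Big(\frac1{R_t}-\frac{R_t}{1-t}\Big)dt
\end{align}
for a Brownian motion $W$. As in \cite{har}, the substitution $t=H(x)$ gives
\begin{align}\label{ABR}
 B=\int_0^1R_t\,dt,\qquad A=\frac12\int_0^1\frac{1-t}{R_t}\,dt.
\end{align}
Since $0\le B\le\max R$, both $B$ and, by \eqref{glsf}, $A$ have all exponential moments. The case $m=1$ of \eqref{even} is \eqref{glsf}, so we fix $m\ge2$.

\begin{lem}\label{lpde}
For $s>0$, the function $\Phi(t,\rho)=\phi_m(st^{3/2},\rho/\sqrt t)$ satisfies
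\begin{align*}
 \partial_t\Phi=\frac12\partial_\rho^2\Phi+\Big(\frac1\rho-\frac\rho t\Big)\partial_\rho\Phi+s\Big(\rho-\frac{mt}{2\rho}\Big)\Phi,\qquad t,\rho>0.
\end{align*}
\end{lem}

\begin{proof}
As $\rho t^{-3/2}e^{-\rho^2/2t}$ solves the heat equation, we have to show that $u=\rho t^{-3/2}e^{-\rho^2/2t}\Phi$ satisfies
\begin{align}\label{pde}
 \partial_tu=\frac12\partial_\rho^2u+s\Big(\rho-\frac{mt}{2\rho}\Big)u.
\end{align}
We first write $u$ as an integral with one more variable. Let $\Gamma_t$ be the set of $(v,z)\in\mathbb C\times\mathbb C^m$ with
\begin{align*}
 v\in\ii\R,\qquad y:=v\one-z=st\one+\ii x,\qquad x\in V,
\end{align*}
equipped with the measure $|dv|\,dx$. On $\Gamma_t$ the linear function $\tau=(mv-\sum_jz_j)/(ms)$ equals $t$. Put
\begin{align*}
 \Sigma=\frac{mv^3-\sum_jz_j^3}{6ms},\qquad
 \Delta=\frac{\prod_{i<j}|z_i-z_j|^{2/m}}{\prod_j(v-z_j)^2},\qquad\Omega=e^\Sigma\Delta.
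\end{align*}
For each ordering of $x$ we regard $|z_i-z_j|^{2/m}$ as a constant times a holomorphic branch of $(z_i-z_j)^{2/m}$. On $\Gamma_t$,
\begin{align*}
 \Sigma=\frac{tv^2}2-\frac v{2s}\big(s^2t^2-\av{x^2}\big)+\frac{s^3t^3-3st\av{x^2}-\ii\av{x^3}}{6s},
\end{align*}
so $\Omega$ has Gaussian decay in $(v,x)$. Let $\cR[f]$ denote the residue of $e^{\rho w}f(w)$ at $w=v$, and set
\begin{align*}
 \Psi(w)=\prod_{j=1}^m\frac{w-z_j}{w-v},\qquad g(t,\rho)=\int_{\Gamma_t}\Omega\,\cR[\Psi].
\end{align*}
We have $\cR[\Psi]=e^{\rho v}\sum_{k=1}^m\rho^{k-1}e_k(y)/(k-1)!$. Performing the Gaussian integral in $v$ and then replacing $x$ by $stx$, we find that $\rho g$ is a positive multiple of $u$, with a factor depending only on $m$ and $s$.

Now write $\alpha_0=1/(w-v)$ and $\alpha_j=1/(w-z_j)$, and consider the vector field
\begin{align*}
 \xi=\Psi(w)\Big(\alpha_0\partial_v+\sum_{j=1}^m\alpha_j\partial_{z_j}\Big).
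\end{align*}
Its coefficients have their only pole at $w=v$. Primes will denote derivatives in $w$, and the indices $i,j$ run from $1$ to $m$. Since $\Psi'/\Psi=\sum_j\alpha_j-m\alpha_0$, we have
\begin{align*}
 \xi\tau=-\frac{\Psi'}{ms},\qquad\xi\Sigma=-\frac{w^2\Psi'}{2ms}-\frac\tau2\Psi.
\end{align*}
The second relation uses $z^2/(w-z)=w^2/(w-z)-w-z$. As $\Psi\alpha_j$ does not depend on $z_j$, we also have
\begin{align*}
 \operatorname{div}\xi+\xi\log\Delta=\Psi\Big\{(m+1)\alpha_0^2+\frac2m\sum_{i<j}\alpha_i\alpha_j-2\alpha_0\sum_j\alpha_j\Big\}=\frac{\Psi''}m.
\end{align*}
The operation $\cR$ is locally an integral over a fixed circle, so it commutes with derivatives in $v$ and $z$. Hence
\begin{align}\label{div}
 \operatorname{div}\big(\Omega\,\cR[\xi]\big)=\Omega\,\cR\Big[\frac{\Psi''}m-\frac{w^2\Psi'}{2ms}-\frac\tau2\Psi\Big].
\end{align}

In the linear coordinates $(\tau,v,x)$, the left-hand side of \eqref{div} is $\partial_\tau(\Omega\,\cR[\xi\tau])$ plus derivatives in $v$ and $x$. The latter integrate to zero over $\Gamma_t$, by the Gaussian decay and because $\omega$ is continuous with a locally integrable gradient. Furthermore,
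\begin{align*}
 \cR[\Psi']=-\rho\cR[\Psi],\qquad\cR[\Psi'']=\rho^2\cR[\Psi],\qquad\cR[w^2\Psi']=\partial_\rho^2\cR[\Psi'].
\end{align*}
Integrating \eqref{div} over $\Gamma_t$ therefore gives
\begin{align*}
 \frac1{ms}\partial_t(\rho g)=\frac{\rho^2}mg+\frac1{2ms}\partial_\rho^2(\rho g)-\frac t2g,
\end{align*}
which is \eqref{pde}.
\end{proof}

The initial value needs care, because for large $m$ the integral \eqref{phi} does not converge absolutely at $s=0$. We use the Dunkl kernel $E(z,\xi)$ of type $A_{m-1}$ with multiplicity $1/m$. From here on $\xi$ denotes a point of $\R^m$, which we write as $\xi=\bar\xi\one+\xi^\circ$ with $\xi^\circ\in V$. Three known facts are needed.

\begin{enumerate}
\item[(a)] For $\delta\in\R$ and $x\in V$ we have $E(-\delta\one-\ii x,\xi)=e^{-m\delta\bar\xi}E(-\ii x,\xi^\circ)$, and the last factor is bounded \cite{dj}.
\item[(b)] The Dunkl transform $\widehat\chi(\xi^\circ)=\int_VE(-\ii x,\xi^\circ)\chi(x)\omega(x)\,dx$ maps the Schwartz space of $V$ continuously into itself. By the inversion formula, $\int_V\widehat\chi\,\omega$ is a constant multiple of $\chi(0)$ \cite{dj}.
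\item[(c)] If $\operatorname{Re}z_j>0$ for all $j$ and $1\le k\le m$, then
\begin{align*}
 \frac{e_k(z)}{e_m(z)^2}=c_{m,k}\int_{(0,\infty)^m}E(-z,\xi)\,e_{m-k}(\xi)\,e_m(\xi)^{1/m-1}\omega(\xi)\,d\xi
\end{align*}
for a constant $c_{m,k}$. This is Macdonald's Laplace transform formula for Jack polynomials, proved in \cite{br}. We use it for the Jack polynomial $e_{m-k}$ and the exponent $\mu=1$, which exceeds the threshold $\mu_0=(m-1)/m$.
\end{enumerate}

\begin{lem}\label{linit}
There is a constant $K_m$ with the following property. For each $s_0>0$ there is $C<\infty$ such that
\begin{align*}
 \big|e^{-s^2/24-\rho s/2}\phi_m(s,\rho)-K_m\big|\le C(1+\rho)^Cs^{1/4},\qquad0<s\le s_0,\ \rho\ge0.
\end{align*}
\end{lem}

\begin{proof}
Put $\delta=\sqrt s$ and replace $x$ by $x/\delta$ in \eqref{phi}. The measure $\omega(x)\,dx$ on $V$ is homogeneous of degree $2(m-1)$, so
\begin{gather*}
 e^{-s^2/24-\rho s/2}\phi_m(s,\rho)=\frac1{\kappa_m}\sum_{k=1}^m\frac{\rho^{k-1}}{(k-1)!}\,\delta^kJ_k,\\
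 J_k=\int_V\chi(x)\frac{e_k(\delta\one+\ii x)}{e_m(\delta\one+\ii x)^2}\,\omega(x)\,dx,\\
 \chi(x)=\exp\Big\{-\frac{s+2\rho}4\av{x^2}-\frac18\av{x^2}^2-\frac{\ii\delta}6\av{x^3}\Big\}.
\end{gather*}
We have $\chi(0)=1$. Each Schwartz seminorm of $\chi$, and hence of $\widehat\chi$, is bounded by a polynomial in $\rho$, uniformly in $s\le s_0$. In the rest of the proof, the constants in $O(\cdot)$ may grow polynomially in $\rho$. By (a), (c) and Fubini's theorem,
\begin{align*}
 J_k=c_{m,k}\int_{(0,\infty)^m}e^{-m\delta\bar\xi}\,q_k(\xi)\,\widehat\chi(\xi^\circ)\,\omega(\xi^\circ)\,d\xi,\qquad q_k=e_{m-k}\,e_m^{1/m-1}.
\end{align*}

On the region $\bar\xi\le1+2|\xi^\circ|$, the factor $\widehat\chi(\xi^\circ)$ decays faster than any power of $|\xi|$. Since $\prod_j\xi_j^{1/m-1}$ is locally integrable, this region contributes $O(1)$.

On the region $\bar\xi>1+2|\xi^\circ|$, every $\xi_j$ lies between $\bar\xi/2$ and $3\bar\xi/2$. The function $q_k$ is homogeneous of degree $1-k\le0$, so it is bounded there. Hence $J_k=O(1/\delta)$, and $\delta^kJ_k=O(\delta)$ for $k\ge2$. On the same region $q_1(\xi)=m+O(|\xi^\circ|/\bar\xi)$, which gives
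\begin{align*}
 \delta\int_{1+2|\xi^\circ|}^\infty e^{-m\delta\bar\xi}q_1(\xi)\,d\bar\xi=1+O\big(\delta^{1/2}(1+|\xi^\circ|)\big).
\end{align*}
We integrate this against $\widehat\chi\,\omega$ and use (b). It follows that $\delta J_1$ is within $O(\delta^{1/2})$ of a constant depending only on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlaw}]
The function $\Phi$ is smooth on $(0,\infty)\times[0,\infty)$. By \eqref{sde}, Lemma~\ref{lpde} and It\^o's formula,
\begin{align*}
 N_t=\Phi(1-t,R_t)\exp\Big\{s\int_0^t\Big(R_u-\frac{m(1-u)}{2R_u}\Big)du\Big\},\qquad0\le t<1,
\end{align*}
is a local martingale. We may realize $R_t$ as $|(1-t)\mathbf p+\mathbf w_t|$, where $\mathbf p\in\R^3$ has length $\rho$ and $\mathbf w$ is a standard $3$-dimensional Brownian bridge. Thus $\max R$ has Gaussian tails, and $R_t/\sqrt{1-t}$ is bounded in every $L^p$.

The exponential factor in $N_t$ is at most $e^{s\max R}$. By Lemma~\ref{linit}, $N$ is therefore a martingale on $[0,1)$. By the same lemma and \eqref{ABR}, $N_t\to K_me^{s(B-mA)}$ in $L^1$ as $t\uparrow1$. Hence
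\begin{align}\label{K}
 \phi_m(s,\rho)=K_m\,\ex_\rho\big[e^{s(B-mA)}\big].
\end{align}

To find $K_m$, divide \eqref{K} by $e^{s^2/24+\rho s/2}$ and let $\rho\to\infty$. On the left, replace $x$ by $x/\sqrt{\rho s}$ in \eqref{phi}. The ratios $e_k(\one+\ii x)/e_m(\one+\ii x)^2$ are bounded, so dominated convergence applies. Only the term $k=m$ survives, and the limit is $1$ by the choice of $\kappa_m$. On the right, the superharmonicity of $1/|\cdot|$ in $\R^3$ gives $\ex_\rho[1/R_t]\le1/((1-t)\rho)$, whence $\ex_\rho[A]\le1/(2\rho)$. Together with \eqref{glsf} and $A\ge0$, this shows that the limit is $K_m$. So $K_m=1$, and \eqref{even} is proved.

Finally, let $\theta\in\R$ and $\sigma=1-e^{-sA}\in[0,1)$. The binomial series gives
\begin{align*}
 e^{s(B-\theta A)}=\sum_{n=0}^\infty\binom{\theta-1}n(-\sigma)^ne^{s(B-A)}.
\end{align*}
The sum of the absolute values of the terms is at most
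\begin{align*}
 (1-\sigma)^{-|\theta-1|}e^{s(B-A)}=e^{s|\theta-1|A+s(B-A)},
\end{align*}
which is integrable. We take expectations term by term, expand $(-\sigma)^n=(e^{-sA}-1)^n$ and apply \eqref{even}. This yields \eqref{newton}.
\end{proof}

For $m=2$ the Laplace transform can be inverted by hand.

\begin{prop}\label{pfour}
Let $G$ have the law $N(0,1/12)$, and let $\mathbf e$ be an independent exponential variable of mean $1$. Under $\pr_\rho$,
\begin{align*}
 \int_0^1r_t\,dt-\frac14\int_0^\infty(l_x)^2dx\law\frac{G-\rho}2+\frac14\sqrt{\rho^2+2\mathbf e}.
\end{align*}
For the normalized excursion we also have
\begin{align*}
 \int_0^1r_t\,dt-\int_0^\infty(l_x)^2dx\law G-\sqrt{\mathbf e/2}.
\end{align*}
\end{prop}

\begin{proof}
Take $m=2$ in \eqref{phi} and use $q=\av{x^2}$ as the variable. With $\psi(q)=(s^2+2\rho s)q/4+s^2q^2/8$, an integration by parts gives
\begin{align*}
 e^{-s^2/24-\rho s/2}\phi_2(s,\rho)&=\int_0^\infty e^{-\psi(q)}\Big\{\frac1{(1+q)^2}+\frac{\rho s}{2(1+q)}\Big\}dq\\
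 &=1-\frac{s^2}4\int_0^\infty e^{-\psi(q)}dq\\
 &=1-\frac s2\int_0^\infty e^{-sy/2}e^{-\rho y-y^2/2}\,dy.
\end{align*}
The variable $\Lambda=\sqrt{\rho^2+2\mathbf e}-\rho$ satisfies $\pr(\Lambda>y)=e^{-\rho y-y^2/2}$, so the last line is $\ex[e^{-s\Lambda/2}]$. Hence $B-2A\law G+(\rho-\L)/2$ with $\L=\Lambda$, and multiplication by $-1/2$ gives the first assertion. For $\rho=0$, Theorem~\ref{tex} with $k=1$ gives $A-2B\law B-2A$, and the second assertion follows.
\end{proof}

\begin{rem}
(1) In the same way, Theorem~\ref{tex} gives $\ex_0[e^{sX_{2/m}}]=\phi_m(s,0)$ for $s>0$. For the normalized excursion, a single integral therefore suffices when $\beta=2/m$ as well as when $\beta=2m$.

(2) The variables $A$, $B$ and $\frac12\int_0^1(1-t)r_t^{-1}dt$, which have the same law by \cite[Remark~2.1]{har}, are Brownian analogues of the statistics area, dinv and bounce of a Dyck path. In this analogy, the case $k=1$ of Theorem~\ref{tex} corresponds to the symmetry of the $q,t$-Catalan numbers \cite{gh}. Our proof of that theorem passes through the Laguerre ensemble and does not provide a path transformation realizing it.
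\end{rem}

\end{document}
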